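# The Worst-Case Value of a Known Frontier in Eliciting a Committee's Linear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can be aligned with a committee by learning each member's linear utility from pairwise comparisons, averaging the utilities, and optimizing the average. This approach ignores the frontier of feasible outcomes while it asks questions. We determine how much knowledge of the frontier can save in the worst case.

We consider $m\ge2$ stakeholders with simplex-normalized weights on $d$ objectives and noiseless answers. The goal is welfare regret $\epsilon$. For fixed $m$ and $d$, the optimal number of comparisons on the hardest known frontier is $(m-s)(d-1)\log_2(1/\epsilon)$, up to an additive $O(\log\log(1/\epsilon))$. Here $s=0$ if interviews are separate, $s=1/2$ if they follow one another in a fixed order, and $s=1$ if they may be interleaved. The upper bounds are deterministic, and the lower bounds allow bounded-error randomization. If the frontier may later drift by $\eta\in[\epsilon,1]$, the saving shrinks to $s(d-1)\log_2(1/\eta)$. For two stakeholders and no drift, deterministic protocols need $(1+o(1))\log_2\log_2(1/\epsilon)$ alternations to obtain the full saving up to the same additive term.

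## 1 Introduction

Preference elicitation spends human attention, so it matters which questions can be left unasked. When the purpose is to choose a policy, a natural hope is that many can. The decision depends only on the group's aggregate utility, and only on how that utility ranks the feasible outcomes.

Zilberstein, Anagnostides, Sollie, Kilic, and Sandholm (2026) recently built an elicitation pipeline for heart transplant allocation that exploits neither fact. They interview each stakeholder separately about hypothetical outcomes, recover every weight vector to accuracy $\epsilon$, and optimize a policy for the mean. They choose this *frontier-agnostic* design because the feasible outcomes change over time. Their $\Omega(d\log(1/\epsilon))$ lower bound applies to recovering one person's weights. It leaves open whether the decision could be reached more cheaply with a forecast of the frontier, or by letting one stakeholder's answers guide the questions put to another.

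We answer this question, including the leading constant.

> For noiseless linear utilities, in the worst case and to leading order as $\epsilon\to0$, a known frontier saves nothing with separate interviews, half an interview with consecutive interviews, and one interview with interleaved interviews.

### 1.1 Our contributions

We first prove three lower bounds on a single explicit frontier (Theorem 1(a)). Counting the possible decisions cannot give these bounds, because every frontier has a menu of $O_d(\epsilon^{-(d-1)/2})$ outcomes that serves all weight vectors (Dudley, 1974; Bronshtein and Ivanov, 1975). We use the convexity of the set of weights consistent with a list of comparisons. On our instance, a protocol that decides well must usually locate *every* stakeholder to within $\mathrm{poly}(m,d)\,\epsilon$.

We then give matching protocols for every frontier (Theorem 1(b)). Two stakeholders take turns. One reduces the volume of the plausible weights, and the other reduces a measure of the outcomes that could still be optimal. Table 1 summarizes the bounds.

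| Interviews | Frontier known | Drift at most $\eta\in[\epsilon,1]$ |
|---|---|---|
| Separate | $m\log\frac1\epsilon$ | $m\log\frac1\epsilon$ |
| Consecutive | $(m-\frac12)\log\frac1\epsilon$ | $m\log\frac1\epsilon-\frac12\log\frac1\eta$ |
| Interleaved | $(m-1)\log\frac1\epsilon$ | $m\log\frac1\epsilon-\log\frac1\eta$ |

*Table 1: Optimal worst-case number of noiseless comparisons, divided by $d-1$, for fixed $m,d\ge2$ and up to $O(\log\log(1/\epsilon))$. All logarithms are base 2.*

Finally, we show that the full saving requires calling stakeholders back. For two stakeholders, fixed $d$, and no drift, limiting a deterministic protocol to $r$ sittings costs $\Theta(2^{-r}\log(1/\epsilon))$ extra comparisons, up to the additive terms in Theorem 2.

### 1.2 Related work

A single weight vector can be learned with $O(d\log(d/\epsilon))$ comparisons (Ge et al., 2024). Scheinberg and Xiong (2026) give nearly matching upper and lower bounds for the related problem of estimating a normal direction. Cohen-Addad et al. (2025) study one utility when only feasible outcomes may be compared. Like Zilberstein et al., we allow hypothetical outcomes.

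Minimax regret elicitation uses the feasible set to choose queries (Boutilier et al., 2006). Our lower bounds apply to all such methods that ask pairwise comparisons. Conitzer (2009) uses an earlier voter's answers to shorten later interviews for single-peaked rankings. Ge et al. (2026) ask few queries of many voters sampled from a population, whereas we study a fixed committee at high accuracy.

Our interleaved lower bound resembles the fooling-set argument for equality (Yao, 1979). That argument fails for randomized communication, and convexity is what restores it here. The bound on sittings is in the spirit of round elimination (Miltersen et al., 1998).

The closest precedent for our protocol is the hierarchy of Macbeath ellipsoids of Arya et al. (2017), which answers approximate polytope membership queries in $O_d(\log(1/\epsilon))$ time with optimal space. We need the exact leading constant, and each of our tests sees only one summand of the query point. Our ellipsoids come from the log-Laplace transform, as used by Klartag (2006) and Bubeck and Eldan (2015). Our schedule of scales resembles the repeated squaring of Kleinberg and Leighton (2003).

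## 2 Utility functions, frontiers, and protocols

Let $k=d-1$. We write $|v|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^k$. In the formal statements and proofs, constants in $O(\cdot)$ are absolute.

### 2.1 Linear utilities and queries

We identify a simplex-normalized weight vector with its first $k$ coordinates, a point of $\Delta=\{z\in\mathbb R^k_{\ge0}:\|z\|_1\le1\}$. We identify an outcome $x\in\mathbb R^d$ with the affine function giving its utility,
$$x(z)=x_d+\langle\nabla x,z\rangle,\qquad \nabla x=(x_1-x_d,\dots,x_k-x_d).$$
Thus $[0,1]^d$ is the set of affine functions that map $\Delta$ into $[0,1]$.

A *profile* is $Z=(z_1,\dots,z_m)\in\Delta^m$, and the welfare of $x$ is $x(\bar z)$, where $\bar z=\frac1m\sum_i z_i$. Zilberstein et al. average Euclidean-normalized weights and mention the simplex version as an alternative. We treat only the simplex version.

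A query shows two nonnegative unit vectors $x,x'$ to a stakeholder $i$ and returns the sign of $x(z_i)-x'(z_i)$. For any hyperplane, one query finds a closed side that contains $z_i$. Indeed, let the hyperplane be the zero set of $v=v^+-v^-\in\mathbb R^d$. If $v^+$ or $v^-$ vanishes, no query is needed. Otherwise, choose $u\ge0$ with $2\langle u,v\rangle=|v^-|^2-|v^+|^2$. Then $v^++u$ and $v^-+u$ have equal norms and differ by $v$, so we rescale and compare them.

### 2.2 Frontiers and interview formats

A *frontier* is a nonempty compact set $P\subseteq[0,1]^d$. A protocol knows $P$ while it asks queries. It is then shown a frontier $P'$ within $\ell_\infty$ Hausdorff distance $\eta$ of $P$, and it must return $x\in P'$ with *regret*
$$\max_{x'\in P'}x'(\bar z)-x(\bar z)\le\epsilon.$$
The case $\eta=0$ is a known frontier, and $\eta=1$ is frontier-agnostic elicitation.

The *cost* of a protocol is its worst-case total number of queries. Its *failure probability* is taken over its coins, for the worst fixed $Z$ and $P'$. A *sitting* is a maximal run of queries to one stakeholder. We distinguish three formats.

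1. *Separate*: each interview depends only on that stakeholder's answers and on shared coins.
2. *Consecutive*: stakeholders $1,\dots,m$ have one sitting each, in this order, and queries may depend on all earlier answers.
3. *Interleaved*: there is no restriction.

Throughout, $m,d\ge2$, $0<\epsilon\le1/4$, $0\le\eta\le1$, and $h=\max\{\epsilon,\eta\}$.

**Theorem 1 (Query complexity for committees).** *Let $s=0$, $\frac12$, or $1$ for the separate, consecutive, or interleaved format, respectively, and let*
$$Q_s=(d-1)\left(m\log\tfrac1\epsilon-s\log\tfrac1h\right).$$

*(a) There is a frontier on which every protocol of that format with failure probability at most $1/3$ has cost at least $Q_s-O(md\log(md))$.*

*(b) Every frontier has an always-correct deterministic protocol of that format with cost at most $Q_s+O(md\log d+d\log d\cdot\log\log\frac1\epsilon)$.*

**Theorem 2 (Cost of few sittings).** *Let $m=2$, $\eta=0$, and $r\ge2$.*

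*(a) There is a frontier on which every protocol with at most $r$ sittings and failure probability at most $1/(8r)$ has cost at least*
$$\Big(d-1+\frac1{2^r-2}\Big)\log\tfrac1\epsilon-O(d\log(dr)).$$

*(b) Every frontier has an always-correct deterministic protocol with at most $r$ sittings and cost at most*
$$\Big(d-1+\frac{d-1}{2^{r-1}}\Big)\log\tfrac1\epsilon+O\big(d\log d\cdot\log\log\tfrac1\epsilon\big).$$

The next two sections give the constructions. Complete proofs are in Appendices A and B.

## 3 Lower bounds for committees

### 3.1 A localization lemma

Fix a protocol's coins. The profiles that produce a given transcript form a product $C_1\times\dots\times C_m$ of convex sets, and we call $C_i$ the *cell* of stakeholder $i$. A tie between distinct outcomes confines a cell to a hyperplane. Hence at most $2^q$ complete transcripts of length at most $q$ have positive volume.

The next lemma says that estimating the mean requires all cells to be small, even when the mean is approximately known in advance.

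**Lemma 3 (Localization).** *Let $A\subset\mathbb R^k$ be a convex body, let $y\in A$, and let $\Omega=\{Z\in A^n:|\bar z-y|\le\rho\}$. Let $T\ge1$ be an integer, let $\alpha>0$, and suppose $D:=6nkT\alpha\le\rho$. Consider a deterministic protocol on $A^n$ that outputs an estimate $\hat z$. For $Z$ uniform in $\Omega$,*
$$\Pr\big[\,|\hat z-\bar z|\le\alpha\text{ and some cell has diameter greater than }2nD\,\big]\le4/T.$$

If one cell is long, its stakeholder can move the mean without changing the transcript. The successful profiles are then outnumbered by shifted copies on which the estimate is wrong.

### 3.2 A hard frontier

Define the *bowl* with center $y$ and radius $\rho$ as the set of affine functions
$$\mathcal B(y,\rho)=\{\,z\mapsto2\langle u,z-y\rangle-\rho|u|^2\;:\;u\in\mathbb B\,\}.$$
If $|z-y|\le\rho$, completing the square shows that element $u$ has regret
$$|y+\rho u-z|^2/\rho\tag{1}$$
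at $z$. A good decision in a bowl therefore yields an estimate of $z$. In a Minkowski sum, the regrets of the summands add, so a good decision is good in every summand.

Let $o=(1/d,\dots,1/d)\in\Delta$. The frontier for Theorem 1(a) is
$$P=\tfrac12+\tfrac1{16}\big(\mathcal B(o,2)+\mathcal B(o,\rho)\big),\qquad\rho=16M^2\epsilon,\quad M=600mk.\tag{2}$$

The narrow bowl forces every cell to be small when the committee is nearly balanced at $o$. Balanced profiles have $(m-1)k$ degrees of freedom, which gives the interleaved bound. A separate interview cannot tell whether the committee is balanced, so all $m$ interviews must be long. With consecutive interviews this applies to the first $m-1$. The last stakeholder can then move the mean into the wide bowl, where another half interview is needed.

For Theorem 2(a), we use $r$ nested bowls. A protocol that refines one cell too early overspends when the mean lies in a wider bowl. It can therefore advance by only one bowl per sitting.

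## 4 Eliciting with a known frontier

### 4.1 Measuring error by near-optimal outcomes

Let $K=\operatorname{conv}P+[-h,h]^d$ and $f(z)=\max_{x\in K}x(z)$ for $z\in\mathbb R^k$. For $t>0$, define
$$K_t(z)=\{x\in K:x(z)\ge f(z)-t\},\qquad N_{t,z}(v)=\max_{x,x'\in K_t(z)}\langle\nabla x-\nabla x',v\rangle.$$
The seminorm $N_{t,z}$ measures how much an error $v$ in the weights affects comparisons among $t$-optimal outcomes.

**Lemma 4 (Near-optimal outcomes).**

*(a) If $t\le t'$, then $N_{t,z}\le N_{t',z}\le(t'/t)N_{t,z}$.*

*(b) If $N_{t,z}(z'-z)\le t/2$, then $K_t(z')\subseteq K_{2t}(z)$ and $\frac12N_{t,z}\le N_{t,z'}\le2N_{t,z}$.*

*(c) If $z,z'\in\Delta$ and $N_{h,z}(z'-z)\le\epsilon/4$, then any maximizer of $x(z')$ over $P'$ has regret at most $\epsilon$ at $z$.*

These seminorms are approximated by the Hessians of the convex functions $f_t(z)=t\ln\int_Ke^{x(z)/t}\,dx$.

**Lemma 5 (Smoothing).** *Let $L=30(d+1)^2$. Then $\nabla f_t(z)\in[-3,3]^k$, and*
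$$N_{t,z}(v)^2/L\;\le\;t\,v^\top\nabla^2f_t(z)\,v\;\le\;L\,N_{t,z}(v)^2.$$

### 4.2 An alternating algorithm

Our basic step is a weighted search in a grid of congruent closed parallelepipeds, which we call tiles.

**Lemma 6 (Grid search).** *Suppose $z_i$ is known to lie in a convex body $R$, and the tiles meeting $R$ have positive weights $w(S)$ with sum $W$. One can find a tile $S\ni z_i$ using at most $\log(W/w(S))+2k$ queries.*

Set
$$J=\lceil\log\log(2/h)\rceil,\quad t_j=h^{1-2^{-j}},\quad\Lambda=4L^2,\quad\ell_j=\sqrt h\,(8\sqrt k\,\Lambda)^{-j-1},$$
$$H_j(z)=I+\sum_{i=1}^j\nabla^2f_{t_i}(z),\qquad\mu(S)=\int_S\det H_J(z)\,dz.$$
For a parallelepiped $R$, let $R^+$ be its dilation by a factor of 2 about its center.

> **Algorithm 1: Alternating elicitation for two stakeholders**
>
> 1. Set $E_{-1}=R^1_{-1}=R^2_{-1}=[-1,1]^k$. Write $R_j=(R_j^1+R_j^2)/2$. Stakeholder 1 leads first.
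> 2. For $j=0,\dots,J$:
>    - Let $E_j$ be the cube $[-\ell_j,\ell_j]^k$ in a basis that is orthonormal for $H_j$ at the center of $R_{j-1}$. Form a grid of translates of $E_j$.
>    - For the leader $i$, search the tiles meeting $R^i_{j-1}$ with equal weights. Call the result $R^i_j$.
>    - For the follower $i'$, search the tiles $S$ meeting $R^{i'}_{j-1}$ with weights $\mu\big(((R_j^i+S)/2)^+\big)$. Call the result $R^{i'}_j$.
>    - Exchange the roles.
> 3. Bisect every side of $R_J^1$ and $R_J^2$ a further $b=\lceil\log(4h/\epsilon)\rceil$ times. Choose $z_1',z_2'\in\Delta$ in the resulting cubes.
> 4. Return a maximizer of $x((z_1'+z_2')/2)$ over $P'$.

The leader pays to reduce $\operatorname{vol}R_j$, and the follower pays to reduce $\mu(R_j^+)$. The split depends on the frontier. The product, however, only has to fall from about $1$ to about $h^k$.

**Proposition 7 (Guarantee for Algorithm 1).** *Algorithm 1 has regret at most $\epsilon$ and cost at most*
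$$k\big(2\log\tfrac1\epsilon-\log\tfrac1h\big)+O\big(d\log d\cdot\log\log\tfrac1\epsilon\big).$$
*For every $r\ge2$, a variant with at most $r$ sittings satisfies the same guarantees with $2^{1-r}k\log\frac1h$ added to the cost.*

For a larger committee, we learn $m-2$ members by coordinate bisection and run Algorithm 1 on the remaining two.

## 5 Conclusions

We determined the leading term in the worst-case number of noiseless comparisons needed to optimize a committee's mean linear utility. With separate interviews, frontier-agnostic elicitation is asymptotically optimal even when the frontier is known exactly. With unrestricted interaction, the leading term improves by a $1/m$ fraction.

These conclusions are asymptotic. At the parameters of the heart transplant study ($m=26$, $d=6$, $\epsilon=0.05$), our additive terms dominate. We have bounded queries and not running time. We leave open whether the $\log\log(1/\epsilon)$ term in Theorem 1(b) is necessary, and how the excess in Theorem 2 depends on $d$ when $r\ge3$.

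## A Omitted proofs for the lower bounds

Let $a=1/d^2$, and let $Q$ denote the cost of the protocol under consideration. We use three elementary facts: $o+a\mathbb B\subseteq\Delta\subseteq o+\mathbb B$; $\operatorname{vol}\mathbb B\ge k^{-k/2}$; and a subset of $\mathbb R^k$ with diameter $D$ fits in a cube of side $D$.

### A.1 Proof of Lemma 3

Fix a transcript with product of cells $C\subseteq A^n$, and suppose $\operatorname{diam}C_i>2nD$. Its success set
$$S=\{Z\in C\cap\Omega:|\bar z-\hat z|\le\alpha\}$$
is convex. Suppose it contains a profile $Z^0$. Since $C_i$ is convex and long, there is a unit vector $e$ with $z_i^0+nDe\in C_i$. For $t\in[0,1]$, let $Z^t\in C$ be obtained from $Z^0$ by adding $tnDe$ to $z^0_i$. This moves the mean by $tDe$.

Put $\lambda=1/(2nk)$ and $S_t=(1-\lambda)S+\lambda Z^t\subseteq C$. Then
$$\operatorname{vol}S_t=(1-\lambda)^{nk}\operatorname{vol}S\ge\tfrac12\operatorname{vol}S.$$
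The set $S_t$ is a translate of $S_0\subseteq S$, and the translation moves means by $\lambda tDe=3Tt\alpha e$. So the means of profiles in $S_t$ are within $\alpha$ of $\hat z+3Tt\alpha e$. It follows that the sets $S_{1/T},S_{2/T},\dots,S_1$ are disjoint. They also lie in
$$\Omega'=\{Z\in A^n:|\bar z-y|\le(1+\lambda)\rho\}.$$
Thus $\operatorname{vol}S\le(2/T)\operatorname{vol}(C\cap\Omega')$.

Shrinking $\Omega'$ toward $(y,\dots,y)$ by the factor $1+\lambda$ maps it into $\Omega$. Hence $\operatorname{vol}\Omega'\le(1+\lambda)^{nk}\operatorname{vol}\Omega\le2\operatorname{vol}\Omega$. Summing over the disjoint sets $C$ proves the lemma. ∎

### A.2 Proof of Theorem 1(a)

We may assume $\epsilon\le(md)^{-C_0}$ for a large absolute constant $C_0$, since otherwise the claim is vacuous.

We use the frontier (2). Every bowl below, including the perturbed ones, takes values in $[-4,4]$ on $\Delta$. All our frontiers therefore lie in $[0,1]^d$. A successful output has regret at most $16\epsilon$ in each of its two bowls.

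Let $\Omega_y=\{Z\in\Delta^m:|\bar z-y|\le\rho\}$, and call a cell *small* if its diameter is at most $2m\rho$. Suppose the narrow bowl is centered at $y$ and $Z$ is uniform in $\Omega_y$. By (1), a successful output estimates $\bar z$ within $\sqrt{16\epsilon\rho}=\rho/M$. Lemma 3 with $T=100$ gives, for every choice of coins,
$$\Pr[\text{success, and some cell is not small}]\le0.04.\tag{3}$$

**Interleaved interviews.** Let $Y$ be a maximal $3\rho$-separated subset of $o+(\eta a/3)\mathbb B$. Then $\#Y\ge\max\{1,(\eta a/(9\rho))^k\}$, so $\#Y\cdot\rho^k\ge(ha/9)^k$. The sets $\Omega_y$ for $y\in Y$ are disjoint.

To bound their volumes, choose $z_1,\dots,z_{m-1}\in y+\frac a{3m}\mathbb B$ and $\bar z\in y+\rho\mathbb B$ freely. As $m\rho\le a/3$, the resulting $z_m$ lies in $o+a\mathbb B$. Hence $\operatorname{vol}\Omega_y\ge\rho^k(md)^{-O(mk)}$.

Draw $Z$ uniformly from $\bigcup_{y\in Y}\Omega_y$. When $Z\in\Omega_y$, obtain $P'$ by moving the center of the narrow bowl to $y$. This changes each outcome by a constant of size at most $\eta$.

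Fix coins for which the success probability is at least $2/3$. By (3), all cells are small with probability at least $0.62$. The queries do not depend on $P'$, so the same at most $2^Q$ transcripts serve every $y$. Therefore
$$2^Q(2m\rho)^{mk}\ge0.62\sum_{y\in Y}\operatorname{vol}\Omega_y\ge h^k(md)^{-O(mk)}.$$
Since $\rho=O(m^2d^2\epsilon)$, this is the bound with $s=1$.

**A bound on marginals.** Now let $P'=P$ and let $Z$ be uniform in $\Omega_o$. By (3), all cells are small with probability at least $0.62$ over $Z$ and the coins.

Let $I$ be a set of $n$ stakeholders, where $1\le n<m$, and let $\pi$ be the projection onto their coordinates. We claim that $\pi Z$ has density at most $(md)^{O(nk)}$. The argument is a simple form of the section–projection inequality of Rogers and Shephard (1958).

For any fiber $F$ of $\pi$ in $\Omega_o$, we have $(1-\lambda)F+\lambda\Omega_o\subseteq\Omega_o$. Taking $\lambda=1/(2mk)$ and applying Fubini's theorem gives
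$$\operatorname{vol}\Omega_o\ge\tfrac12\lambda^{nk}\operatorname{vol}(F)\operatorname{vol}(\pi\Omega_o).$$
Moreover, $\pi\Omega_o\supseteq(o+\frac am\mathbb B)^n$, because a stakeholder outside $I$ can return the mean to $o$. The density over $F$ is $\operatorname{vol}F/\operatorname{vol}\Omega_o$, so the claim follows.

Set $q_n=nk\log\frac1\epsilon-C_1nk\log(md)$ for a large absolute constant $C_1$. Suppose the interviews of $I$ depend only on $\pi Z$ and the coins. Counting their transcripts gives
$$\Pr[I\text{ receives at most }q_n\text{ queries and its cells are small}]\le2^{q_n}(2m\rho)^{nk}(md)^{O(nk)}\le\frac1{50m}.\tag{4}$$

**Separate interviews.** Apply (4) to each singleton. With probability at least $0.6$, every stakeholder receives more than $q_1$ queries. Hence $Q\ge mq_1$, which is the bound with $s=0$.

**Consecutive interviews.** Apply (4) to $I=\{1,\dots,m-1\}$. With probability at least $0.6$, these interviews use more than $q_{m-1}$ queries. This event does not depend on $z_m$. Fix $z_1,\dots,z_{m-1}$ for which it has probability at least $0.6$ over the coins.

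As $z_m$ varies, $\bar z$ ranges over $A=(z_1+\dots+z_{m-1}+\Delta)/m\subseteq\Delta$. This set contains a ball of radius $a/m$. We view the last interview as a one-stakeholder protocol on $A$.

We next define a drift of the wide bowl. Put
$$\theta=\sqrt{\max\{\eta/4,\rho/2\}}\le\tfrac12,\qquad\beta=\frac{\rho}{2\theta^2}\le1,\qquad\rho'=2\beta\theta=\frac\rho\theta.$$
For $y\in A$, let $u_y=(y-o)/2$, so that $|u_y|\le1/2$. Obtain $P_y$ from $P$ by adding the constant $2(1-\beta)\min\{|v|^2,\theta^2\}$ to each element $u=u_y+v$ of $\mathcal B(o,2)$. The drift is at most $\eta$, because either $\beta=1$ or $\theta^2=\eta/4$.

Let $x_y$ denote element $u_y$. The perturbed element $u_y+v$ has value at most
$$x_y(z)+2\langle v,z-y\rangle-2\beta|v|^2,$$
with equality when $|v|\le\theta$. If $|z-y|\le\rho'$, the maximizer $v=(z-y)/(2\beta)$ of this expression satisfies $|v|\le\theta$ and $u_y+v\in\mathbb B$. Every element $u_y+v$ then has regret at least $|y+2\beta v-z|^2/(2\beta)$. A successful output therefore estimates $z$ within $\sqrt{32\beta\epsilon}=\rho'/M$.

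Since $\rho'\le\sqrt{2\rho}\le a/(2m)$, we can pack disjoint balls $y+\rho'\mathbb B$ of total volume $(md)^{-O(k)}$ into $A$. Draw $\bar z$ uniformly from their union, and reveal the corresponding $P_y$.

Because $2/3-0.4>1/4$, some choice of coins both spends more than $q_{m-1}$ queries on the first $m-1$ interviews and succeeds with probability at least $1/4$. Apply Lemma 3 to each ball with $n=1$ and $T=100$. With probability at least $1/5$, the last interview ends in a cell of diameter at most $2\rho'$ in $A$. Thus
$$2^{Q-q_{m-1}}(2\rho')^k\ge(md)^{-O(k)}.$$
Finally, $\rho'\le2\rho/\sqrt h$, so $Q\ge q_{m-1}+k\log(\sqrt h/\epsilon)-O(k\log(md))$. This is the bound with $s=1/2$. ∎

### A.3 Proof of Theorem 2(a)

Let $T=40r$ and $c=a/(8r(12kT)^2)$. We may assume $\epsilon\le c^2$, since otherwise the claim is vacuous. For $1\le j\le r$, define
$$\xi=\frac{\log(c^2/\epsilon)}{2^r-2},\qquad\rho_j=\frac\epsilon c\,2^{(2^{r+1-j}-2)\xi},\qquad\sigma_j=\sqrt{\rho_j\rho_r}.$$
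Then $c=\rho_1\ge\dots\ge\rho_r=\epsilon/c$ and $\rho_{j+1}=2^{-\xi}\sigma_j$. The frontier is
$$P=\frac12+\frac1{8r}\sum_{j=1}^r\mathcal B(o,\rho_j).$$
Restrict all weights and cells to $A=o+a\mathbb B$, and let $\Omega_j=\{Z\in A^2:|\bar z-o|\le\rho_j\}$. Note that $\operatorname{vol}\Omega_j\ge\rho_j^kd^{-O(k)}$.

Suppose for contradiction that $Q\le k\log\frac1\epsilon+\xi-C_2k\log(dr)$, where $C_2$ is a large absolute constant.

**Cells at scale $j$.** Fix any coins, and let $Z$ be uniform in $\Omega_j$. We bound two bad events.

The first is that the protocol succeeds but some cell has diameter greater than $4\sigma_j$. By (1), success gives an estimate within $\alpha=\sqrt{8r\epsilon\rho_j}$. Our choice of $c$ ensures $12kT\alpha\le\sigma_j\le\rho_j$. By Lemma 3, this event has probability at most $4/T$.

The second event is defined for $j<r$. It is that both cells have diameter at most $4\sigma_j$, but some $C_i$ does not contain $z_i+4\rho_{j+1}\mathbb B$. A convex set of diameter at most $4\sigma_j$ has surface area at most $2k(4\sigma_j)^{k-1}$, by comparison with an enclosing cube. Its points within distance $4\rho_{j+1}$ of the boundary have volume at most $4\rho_{j+1}$ times that area. Each transcript therefore contributes volume at most $4k\,2^{-\xi}(4\sigma_j)^{2k}$. The probability of the second event is at most
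$$2^{Q-\xi}\rho_r^k\,d^{O(k)}\le1/T.$$

**Coupling the scales.** Draw a *base profile* by taking $z_1$ uniform in $o+(a-6c)\mathbb B$ and, independently, $\bar z$ uniform in $o+\rho_r\mathbb B$. Both $z_1$ and $z_2=2\bar z-z_1$ lie in $o+(a-4c)\mathbb B$. Each has density at most $2/\operatorname{vol}A$, since $(1-6c/a)^k\ge1/2$.

For $j<r$ and $i\in\{1,2\}$, form $Z^{j,i}$ by keeping $z_i$ and redrawing the mean uniformly from $o+\rho_j\mathbb B$. This moves the other stakeholder by at most $4\rho_j$, and $Z^{j,i}\in\Omega_j$. In the coordinates $(z_i,\bar z)$, the set $\Omega_j$ is contained in $A\times(o+\rho_j\mathbb B)$. So the density of $Z^{j,i}$ is at most twice the uniform density on $\Omega_j$. The same holds for the base profile and $\Omega_r$.

There are fewer than $2r$ profiles. Fix coins for which the protocol succeeds on all of them with probability at least $3/4$. Their bad events have total probability at most $2r\cdot2\cdot5/T=1/2$. We can thus fix a realization in which every run succeeds and no bad event occurs.

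**One scale per sitting.** Pad the base run with empty sittings if necessary. We claim that, for $0\le j<r$, each cell after sitting $j$ of the base run contains the ball of radius $4\rho_{j+1}$ about the true point.

The claim holds for $j=0$, because both points lie in $o+(a-4c)\mathbb B$. Suppose it holds for $j-1$, and let $i$ be the stakeholder in sitting $j$. In $Z^{j,i}$, the other stakeholder has moved by at most $4\rho_j$ and so remains in their current cell. This profile therefore produces the base transcript through the end of sitting $j$. In its run, even the final cell of $i$ contains $z_i+4\rho_{j+1}\mathbb B$. Hence so does the cell after sitting $j$. The other cell is unchanged, which proves the claim.

One stakeholder is not queried in sitting $r$. That stakeholder's final cell in the base run has diameter at least $8\rho_r>4\sigma_r$. This is the first bad event, a contradiction. ∎

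## B Omitted proofs for the upper bounds

### B.1 Proofs of Lemmas 4–6

*Proof of Lemma 4.* Let $x^*$ maximize $x(z)$ over $K$.

(a) We have $x^*+(t/t')(K_{t'}(z)-x^*)\subseteq K_t(z)\subseteq K_{t'}(z)$.

(b) Let $x\in K$ and $g=f(z)-x(z)$. By (a),
$$f(z')-x(z')\ge x^*(z')-x(z')\ge g-\tfrac12\max\{g,t\}.$$
This exceeds $t$ when $g>2t$, so $K_t(z')\subseteq K_{2t}(z)$. It is positive when $g>t$, so every maximizer at $z'$ lies in $K_t(z)$. Every $x\in K_t(z)$ therefore satisfies $f(z')-x(z')\le t+t/2$, which gives $K_t(z)\subseteq K_{2t}(z')$. Applying (a) to both inclusions proves the inequalities.

(c) We have $P'\subseteq K$. At any point of $\Delta$, the optimum over $P'$ is within $2h$ of the optimum over $K$. Let $x$ and $x'$ be maximizers over $P'$ at $z$ and $z'$. Then $x\in K_{2h}(z)$ and $x'\in K_{2h}(z')$. Since $N_{2h,z}(z'-z)\le\epsilon/2\le h$, part (b) gives $x'\in K_{4h}(z)$. Hence
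$$x(z)-x'(z)\le x(z')-x'(z')+N_{4h,z}(z'-z)\le\epsilon.\qquad∎$$

*Proof of Lemma 5.* Let $g(x)=(f(z)-x(z))/t$, and let $X$ have density proportional to $e^{-g}$ on $K\subseteq[-1,2]^d$. Differentiation gives $\nabla f_t(z)=\mathbb E\nabla X\in[-3,3]^k$ and
$$t\,v^\top\nabla^2f_t(z)v=V:=\operatorname{Var}\langle\nabla X,v\rangle.$$

Let $\lambda=1/(d+1)$, so that $(1-\lambda)^d\ge1/e$. For $x\in K$ and $\psi\ge0$, restrict the integral defining $\mathbb E\psi(X)$ to $(1-\lambda)K+\lambda x$. Changing variables gives
$$\mathbb E\psi(X)\ge e^{-1-\lambda g(x)}\,\mathbb E\big[\psi((1-\lambda)X+\lambda x)\,e^{\lambda g(X)}\big].\tag{5}$$

First take $\psi=1$ and $x=x^*$, a maximizer at $z$. Then $\mathbb Ee^{\lambda g(X)}\le e$, so $\mathbb Eg(X)^2\le2e/\lambda^2$. Lemma 4(a) gives
$$|\langle\nabla X-\nabla x^*,v\rangle|\le\max\{1,g(X)\}\,N_{t,z}(v).$$
Thus $V\le(1+2e/\lambda^2)N_{t,z}(v)^2\le LN_{t,z}(v)^2$.

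Next take $\psi(x')=\langle\nabla x'-\mathbb E\nabla X,v\rangle^2$ and any $x\in K_t(z)$. Since $g(X)\ge0$ and $g(x)\le1$, inequality (5) and Jensen's inequality give $V\ge e^{-2}\lambda^2\psi(x)$. Hence $N_{t,z}(v)^2\le4e^2V/\lambda^2\le LV$. ∎

*Proof of Lemma 6.* Gilbert and Moore (1959) prove that, for positive $p_1,\dots,p_n$ summing to one, there is a binary tree with leaves $1,\dots,n$ in order in which leaf $j$ has depth at most $\log(1/p_j)+2$.

We find the tile one grid coordinate at a time. Given the slabs already chosen, the candidate slabs in the next coordinate are consecutive, because $R$ is convex. Give each of them the total weight of its remaining tiles, and follow the corresponding tree using the hyperplanes between slabs. This finds a slab containing $z_i$. The $k$ costs telescope to the stated bound. ∎

### B.2 Proof of Proposition 7

Let $z=(z_1+z_2)/2$ be the true mean, and write $\|v\|_j^2=v^\top H_j(z)v$. These norms increase with $j$. The schedule satisfies $t_0=1$, $t_{j+1}^2=ht_j$, and $h\le t_J\le2h$. For $0\le j\le J$,
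$$N_{t_j,z}(v)^2\le Lt_j\|v\|_j^2.\tag{6}$$
For $j\ge1$ this follows from Lemma 5. For $j=0$ it follows from $N_{1,z}(v)\le6\sqrt k\,|v|$.

**Geometry of the cubes.** Write $H\approx H'$ if $H/\Lambda\preceq H'\preceq\Lambda H$. We show by induction that the matrix used to define $E_j$ is $\approx H_j(z)$. This holds for $j=0$ because $H_0=I$. If it holds for $j$, then
$$\{v:\|v\|_j\le\ell_j/\sqrt\Lambda\}\subseteq E_j\subseteq\{v:\|v\|_j\le\ell_j\sqrt{k\Lambda}\}.\tag{7}$$
By (6), (7), and the choice of $\ell_j$,
$$N_{t_j,z}(v)\le\tfrac12\sqrt{ht_j}=\tfrac12t_{j+1}\qquad\text{for all }v\in2E_j.\tag{8}$$
Lemma 4(a) then gives $N_{t,z}(v)\le t/2$ for all $t\ge t_{j+1}$ and $v\in2E_j$.

The set $R_j$ is a translate of $E_j$ containing $z$, so $R_j\subseteq z+2E_j$. Lemmas 4(b) and 5 now yield
$$H_i(y)\approx H_i(z)\qquad\text{for all }y\in R_j\text{ and }i\le\min\{j+1,J\}.\tag{9}$$
Taking $y$ to be the center of $R_j$ completes the induction.

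By (7) and the monotonicity of the norms, $E_j\subseteq\frac18E_{j-1}$ for $1\le j\le J$. This also holds for $j=0$, since $\ell_0\le1/8$.

**Correctness.** The final estimate $z'=(z_1'+z_2')/2$ satisfies $z'-z\in2^{1-b}E_J$. By (8), $N_{h,z}(z'-z)\le2^{-b}h\le\epsilon/4$. Lemma 4(c) gives regret at most $\epsilon$.

**Cost.** In phase $j$, the leader's candidate tiles lie in $(R^i_{j-1})^+$. By Lemma 6, the leader answers at most
$$\log\frac{\operatorname{vol}E_{j-1}}{\operatorname{vol}E_j}+3k$$
queries.

For each candidate tile $S$ of the follower, $(R_j^i+S)/2$ is a translate of $E_j$ that meets $R_{j-1}$. Its double therefore lies in $R_{j-1}+3E_j\subseteq R_{j-1}^+$. In the basis of $E_j$, these doubles have side $4\ell_j$, and their centers lie on a grid of mesh $\ell_j$. Almost every point thus belongs to at most $4^k$ of them, so the total weight is at most $4^k\mu(R_{j-1}^+)$. The follower answers at most
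$$\log\frac{\mu(R_{j-1}^+)}{\mu(R_j^+)}+4k$$
queries. Summing over phases, Step 2 costs at most
$$\log\frac{\operatorname{vol}(E_{-1})\,\mu(R_{-1}^+)}{\operatorname{vol}(E_J)\,\mu(R_J^+)}+7k(J+1).\tag{10}$$

The matrix $H_J$ is the Hessian of the strictly convex function $|y|^2/2+\sum_{i=1}^Jf_{t_i}(y)$. Its gradient is injective and, by Lemma 5, maps $[-2,2]^k$ into $[-3J-2,3J+2]^k$. The change of variables formula gives $\mu(R_{-1}^+)\le(6J+4)^k$.

Let $H$ be the matrix used to define $E_J$. Then $(\operatorname{vol}E_J)^2=(2\ell_J)^{2k}/\det H$. By (9), $H_J(y)\succeq\Lambda^{-2}H$ on $R_J$. Hence
$$\operatorname{vol}(E_J)\,\mu(R_J^+)\ge(2\ell_J/\Lambda)^{2k}.$$
So (10) is at most $k\log\frac1h+O(k(J+1)\log d)$. Step 3 adds $2kb=2k\log(h/\epsilon)+O(k)$ queries. As $J+1=O(\log\log\frac1\epsilon)$, the first claim follows.

**Few sittings.** Let $n=\min\{r-2,J\}$. Each follower leads the next phase, so the leader's search in phase $n$ takes place by sitting $n+1$. We modify the algorithm at that point.

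Lemmas 4(a) and 5, together with (6), give
$$\|v\|_J^2\le(1+JL^2t_n/h)\,\|v\|_n^2.$$
By (7), we can therefore fix in advance an integer
$$b'=\tfrac12\log(t_n/h)+O((J+1)\log d)$$
such that $2^{-b'}E_n\subseteq E_J$ for whichever $E_J$ arises later.

Immediately after the leader's search in phase $n$, bisect every side of the leader's cube $b+b'$ more times. Let $p$ be the center of the result. The leader's point then lies in $p+2^{-b}E_J$, and hence in $p+E_j$ for every $j$. This stakeholder leads all later phases with the cube $p+E_j$ and completes Step 3 without further queries. The preceding analysis is unaffected, since the follower's search needs only that the leader's cube is a translate of $E_j$ containing the leader's point.

All remaining queries go to the other stakeholder, so there are at most $n+2\le r$ sittings. The cost bound increases by $kb'$. Finally, $\frac12\log(t_n/h)=2^{-n-1}\log\frac1h$. This equals $2^{1-r}\log\frac1h$ if $n=r-2$, and it is at most $1/2$ if $n=J$. ∎

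### B.3 Proofs of Theorems 1(b) and 2(b)

Theorem 2(b) is Proposition 7 with $h=\epsilon$.

For Theorem 1(b), coordinate bisection finds $\hat z_i\in\Delta$ with $\|\hat z_i-z_i\|_1\le\epsilon/4$ using $k\lceil\log(4k/\epsilon)\rceil$ queries. Then $|x(\hat z_i)-x(z_i)|\le\epsilon/4$ for all $x\in[0,1]^d$. Doing this for every stakeholder and optimizing the estimated mean proves the separate case.

For the other two formats, do this only for $i\le m-2$. Replace every outcome $x$ by
$$\tilde x(z)=\frac1m\Big(\sum_{i\le m-2}x(\hat z_i)+2x(z)\Big).$$
This map sends $[0,1]^d$ into itself and does not increase $\ell_\infty$ distances. It also satisfies
$$\big|\tilde x\big((z_{m-1}+z_m)/2\big)-x(\bar z)\big|\le\epsilon/4.$$
Apply Proposition 7 to the last two stakeholders, using the transformed frontier and accuracy $\epsilon/2$. Return a preimage in $P'$ of its output. The regret is at most $\epsilon/2+2(\epsilon/4)=\epsilon$, and halving $\epsilon$ changes the cost bound by only $O(k)$.

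Algorithm 1 gives the interleaved bound, and its variant with $r=2$ gives the consecutive bound. ∎
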